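# Nonparametric Frontier Estimation under Unknown Additive Shocks: Identification up to a Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelopment estimators of production frontiers treat the data as exact. Stochastic frontier methods allow for noise, but they restrict its distribution or that of inefficiency. We show that the shape of a free disposal technology can be recovered without specifying either.

Let the true inputs and outputs have any compactly supported distribution, and let all of them be observed with additive noise independent of the true values. The noise is the sum of a Gaussian vector with unknown covariance and of finitely many independent shocks, whose number, loadings and distributions are unknown. Each shock must move the inputs it affects in one direction and the outputs it affects in the other. We prove that the production set is then identified up to a translation. Neither the sign condition nor compactness can simply be dropped. The axioms of inaction and no free lunch remove the translation.

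Under a polynomial lower bound on the probability near the frontier, we give a consistent estimator of the shape that also tolerates $n^{1-\beta}$ arbitrary outliers, for any preassigned $\beta\in(0,1/2)$. When the errors are independent across variables, a version of it converges at the rate $(\log\log n)^2/\log n$, and at the square of this rate if only one variable is noisy. Both rates are minimax, and they cannot be improved even when the noise is Gaussian with known variance.

**Keywords:** production set, free disposability, stochastic frontier, errors in variables, identification, minimax rate.

**JEL Classification:** C13, C14, D24.

## 1 Introduction

In the activity analysis of Koopmans (1951) and Debreu (1951), a technology is a set of feasible pairs of inputs $x\in\mathbb R^p$ and outputs $y\in\mathbb R^q$. The efficiency of a unit is measured by its distance to the boundary of this set (Farrell, 1957; Shephard, 1970). The variables may be in levels or in logarithms. We put $d=p+q\ge2$ and $z=(x,-y)$, so that smaller is better in every coordinate. Vector inequalities hold coordinatewise, and $\mathbf 1=(1,\dots,1)$.

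If the true activity $Z^*$ of a unit has law $P$, the production set is the free disposal hull of its support:

$$\Psi(P)=\operatorname{supp}P+\mathbb R^d_+ .\tag{1.1}$$

When the support is bounded below, let $b(P)$ be the vector of its coordinatewise infima. We call

$$\Psi_0(P)=\Psi(P)-b(P)\tag{1.2}$$

the *shape* of the technology. Two such production sets have the same shape exactly when one is a translate of the other. In logarithms a translation is a change of units, so the shape carries the elasticities of scale and of substitution along the frontier.

The set (1.1) is the target of Cazals, Florens and Simar (2002). For $p=1$ its boundary is, up to the convention at jumps, their monotone function $\varphi(y)$, the lower endpoint of the input given that the outputs exceed $y$. They sought an estimator less exposed to outliers and noise than the FDH of Deprins, Simar and Tulkens (1984), and proposed the expected frontier of order $m$. They also recorded the prevailing view that noise can be separated from inefficiency only through parametric assumptions.

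The order-$m$ frontier dampens extreme observations, but under noise even its shape can be wrong (Section 4). There remains the problem of learning $\Psi(P)$ from a sample of

$$Z=Z^*+V,\qquad V\text{ independent of }Z^*,\tag{1.3}$$

when the law $N$ of $V$ is unknown.

Aigner, Lovell and Schmidt (1977) specify the laws of both noise and inefficiency. Later work takes the noise to be:

- small (Hall and Simar, 2002);
- of known law (Goldenshluger and Tsybakov, 2004; Daouia, Florens and Simar, 2020; Brunel, Klusowski and Yang, 2021);
- normal with unknown variance (Kneip, Simar and Van Keilegom, 2015);
- symmetric (Florens, Simar and Van Keilegom, 2020).

These approaches also locate the level of the frontier. A regression gives its shape if mean inefficiency is constant and the regressors are exact. Ben-Moshe and Genesove (2025) let inefficiency depend on the inputs and use panel data to deal with the noise. Schennach and Hu (2013) treat errors in the regressor of a regression curve.

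The closest work is that of Gassiat, Le Corff and Lehéricy (2022). When the noise consists of two independent blocks of unknown law, they identify $P$ up to translation among light-tailed laws that satisfy a dependence condition. Under that condition, Capitao-Miniconi, Gassiat and Lehéricy (2023) estimate a compact support at the rate $(\log\log n)^{2+\epsilon}/\log n$, which they show to be optimal up to a small power of $\log n$. The condition fails in the textbook frontier model with bounded inefficiency independent of the regressors, and the support itself is then not identified. Independence of the blocks also excludes a shock that hits all variables at once.

Our starting point is that free disposability erases the part of the support that can be confused with noise. Adding a segment whose direction lies in $\mathbb R^d_+$ changes the support, but it only translates (1.1). For bounded noise this is elementary. We prove that the conclusion survives for shocks of arbitrary law, number and nonnegative loadings, and for every compactly supported $P$ (Theorem 2.1). No convexity, smoothness, dependence or moment condition is needed. The main difficulty is that the individual shocks are not identified and may outnumber the variables.

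We then estimate the shape, and find the exact minimax rates when the errors are independent across variables. For such errors we use an identity between characteristic functions taken from Gassiat, Le Corff and Lehéricy (2022). Like them and Meister (2007), we need frequencies near zero only. Their noise may be arbitrarily dependent within a block, so neither noise class contains the other.

Section 2 proves identification. Section 3 presents the estimator and its rates. Section 4 works out three examples. Section 5 treats environmental variables and unbounded technologies, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2 The Shape of the Frontier Is Identified

We write $\hat\mu(t)=\int e^{i\langle t,z\rangle}\mu(dz)$. The law of $Z$ in (1.3) is $P*N$.

**Definition 2.1** *The class $\mathcal N_K$ consists of the laws of*

$$V=G+\sum_{k=1}^K\xi_ka_k,\qquad a_k\in\mathbb R^d_+,\tag{2.1}$$

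*where $G$ is a possibly degenerate Gaussian vector with any mean and covariance, the $\xi_k$ are arbitrary real random variables, and $G,\xi_1,\dots,\xi_K$ are independent. We put $\mathcal N=\bigcup_K\mathcal N_K$. The class of laws with independent coordinates is $\mathcal N_{\rm ind}\subset\mathcal N_d$.*

A coordinate vector $a_k$ gives a measurement error in one variable. Other loadings give, for instance, bad weather that lowers several outputs, or a breakdown that wastes inputs and loses output. In logarithms they include radial noise on the inputs or on the outputs. Each $\xi_k$ may take both signs.

**Theorem 2.1** *Let $P$ and $Q$ be compactly supported laws and let $N,N'\in\mathcal N$. If $P*N=Q*N'$, then $\Psi_0(P)=\Psi_0(Q)$.*

The proof replaces the unknown shocks by complex measures carried by half-lines. The next lemma shows that such measures leave the free disposal hull unchanged. We extend (1.1) to complex measures. If the support of $\mu$ is bounded below, $\Psi(\mu)$ is closed.

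**Lemma 2.1** *Let $\mu$ be a finite complex measure on $\mathbb R^d$ with support bounded below. Let $g\in L^1[0,\infty)$ have $0$ in its support, and let $\lambda$ be the image of $g(r)\,dr$ under $r\mapsto ra$, where $a\in\mathbb R^d_+\setminus\{0\}$. Then $\Psi(\mu*\lambda)=\Psi(\mu)$.*

**Proof:** The inclusion $\Psi(\mu*\lambda)\subset\Psi(\mu)$ is clear. Let $z\notin\Psi(\mu*\lambda)$. For some $\eta>0$, the support of $\mu*\lambda$ misses $\{w\le z+2\eta\mathbf 1\}$. Take a continuous $\chi$ supported in $[-\eta,\eta]^d$ and a point $w\le z+\eta\mathbf 1$. The continuous function $H(r)=(\mu*\chi)(w+ra)$ vanishes for $r$ sufficiently negative, and

$$(H*g)(r)=(\mu*\lambda*\chi)(w+ra)=0\qquad\text{for }r\le0.$$

By the theorem of Titchmarsh (1926), the lower endpoints of supports add under convolution of locally integrable functions whose supports are bounded below. Hence $H(0)=0$. Since $\chi$ and $w$ are arbitrary, $\mu$ vanishes on $\{w<z+\eta\mathbf 1\}$, and $z\notin\Psi(\mu)$. ■

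We also need some facts about the Hardy spaces of the upper half-plane $\mathbb C_+$ (Garnett, 1981, Chapter II). Call a real function $u$ *Poisson integrable* if $\int|u(s)|(1+s^2)^{-1}ds<\infty$. The outer function $O[u]$ is then the zero-free function on $\mathbb C_+$, positive at $i$, whose log-modulus is the Poisson integral of $u$.

- **(F1)** If $f\not\equiv0$ is in $H^2$ or $H^\infty$, then $\log|f|$ is Poisson integrable and $\pi\log|f(i)|\le\int\log|f(s)|(1+s^2)^{-1}ds$.
- **(F2)** Such an $f$ factors uniquely as $\gamma e^{i\kappa s}B\,\Sigma\,O[\log|f|]$. Here $|\gamma|=1$, $\kappa\ge0$, $B$ is the Blaschke product of the zeros of $f$, and $\Sigma$ is the inner function of a singular measure on $\mathbb R$. If $f$ is entire, $\Sigma=1$. Any subsequence of the zeros also has a convergent Blaschke product.
- **(F3)** $H^2$ is the set of functions $\int_0^\infty e^{isr}\alpha(r)\,dr$ with $\alpha\in L^2$ (Paley–Wiener).

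Blaschke products and outer functions remain such, up to unimodular constants, under $s\mapsto cs$ with $c>0$.

**Proof of Theorem 2.1:** The functions $\hat P$ and $\hat Q$ are entire. Put $\Phi=\hat P/\hat Q$. For real $t$ near $0$ we have $\Phi=\hat N'/\hat N$. Every real quadratic form is a real linear combination of the $t_j^2$ and the $(t_j+t_l)^2$. So, after pooling the two lists of loadings with these directions and merging proportional ones,

$$\log\Phi(t)=\sum_{k=1}^KF_k(\langle a_k,t\rangle)\qquad\text{for real }t\text{ near }0.\tag{2.2}$$

Here $K\ge2$ and the $a_k$ are distinct unit vectors of $\mathbb R^d_+$. Each $F_k$ is continuous near $0$, with $F_k(0)=0$ and $F_k(-s)=\overline{F_k(s)}$.

*Step 1: each $f_k=e^{F_k}$ is meromorphic on $\mathbb C$.* We use the classical differencing device for equations such as (2.2) (see Kagan, Linnik and Rao, 1973). Fix $k$ and put $J=K-1$. For $l\ne k$ choose $v_l\in\mathbb R^d$ with $\langle a_l,v_l\rangle=0$ and $\langle a_k,v_l\rangle=1$. For $S\subset\{1,\dots,K\}\setminus\{k\}$ put $v_S=\sum_{l\in S}v_l$. Any function of the form $U(t)=\sum_lu_l(\langle a_l,t\rangle)$ satisfies

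$$(\Delta_h^Ju_k)(\langle a_k,t\rangle)=\sum_S(-1)^{J-|S|}\,U(t+hv_S),\tag{2.3}$$

where $\Delta_h^J$ is the $J$th forward difference with step $h$.

Apply $\prod_{l\ne k}\partial_{v_l}$ to (2.2) in the sense of distributions. This shows that $F_k^{(J)}$, and hence $F_k$, is analytic near $0$. As this holds for every $k$, (2.2) and (2.3) extend to small complex arguments. Take $U=\log\Phi$ and $t=0$ in (2.3) and exponentiate. We obtain

$$f_k(Jh)=\Theta(h)\prod_{j=1}^{J-1}f_k(jh)^{n_j},$$

where the $n_j$ are integers and $\Theta(h)=\prod_S\Phi(hv_S)^{(-1)^{J-|S|}}$ is meromorphic on $\mathbb C$. If $J=1$, this proves the claim. Otherwise it continues $f_k$ meromorphically from a disc of radius $R$ to the disc of radius $RJ/(J-1)$, and so to $\mathbb C$. By the identity theorem,

$$\Phi(t)=\prod_kf_k(\langle a_k,t\rangle)\tag{2.4}$$

as meromorphic functions on $\mathbb C^d$. The function $u_k=\log|f_k|$ is even and locally integrable on $\mathbb R$.

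*Step 2: the size of $u_k$.* Let both supports lie in the centred ball of radius $A$, and let $v$ be a real unit vector. The function $e^{iAs}\hat P(sv)$ is bounded by $1$ on $\mathbb C_+$ and is at least $e^{-2A}$ at $s=i$. The same holds for $Q$. By (F1), $U=\log|\Phi|$ satisfies

$$\int|U(sv)|(1+s^2)^{-1}ds\le4\pi A.\tag{2.5}$$

In polar coordinates this gives $\int_{\mathbb R^d}|U(t)|(1+|t|)^{-d-1}dt<\infty$. By Lemma A.1 in Appendix A, there are even real polynomials $\pi_k$, with $\pi_k(0)=0$, such that $w_k=u_k-\pi_k$ is Poisson integrable.

For $v\in(0,\infty)^d$, the even polynomial $s\mapsto\sum_k\pi_k(s\langle a_k,v\rangle)$ is Poisson integrable by (2.4) and (2.5). It is therefore constant, and hence zero. Thus

$$U(sv)=\sum_kw_k(s\langle a_k,v\rangle)\qquad\text{for almost all real }s.\tag{2.6}$$

*Step 3: factorization.* Let $\mathcal V$ be the set of $v\in(0,\infty)^d$ for which no point is a zero or a pole of two different functions $s\mapsto f_k(s\langle a_k,v\rangle)$. Its complement in $(0,\infty)^d$ lies in a countable union of hyperplanes. For $v\in\mathcal V$ nothing cancels in (2.4). The zeros of each factor are then zeros of $\hat P(sv)$, and its poles are zeros of $\hat Q(sv)$, with multiplicities. By (F2), the zeros and the poles of $f_k$ in $\mathbb C_+$ have Blaschke products $B_k$ and $B'_k$. Define the bounded functions

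$$h_k=B_k\,O[\min(w_k,0)],\qquad h'_k=B'_k\,O[\min(-w_k,0)],$$

and put $g_k=h_k/h'_k=(B_k/B'_k)\,O[w_k]$.

The zeros of $B_k$ and $B'_k$ have no finite accumulation point, and $w_k$ is real analytic near $0$. By reflection, $g_k$ extends to a holomorphic function without zeros near $0$.

Fix $v\in\mathcal V$. The functions $\Phi(sv)$ and $\prod_kg_k(s\langle a_k,v\rangle)$ have the same zeros and poles in $\mathbb C_+$. By (2.6), they have the same modulus on $\mathbb R$. Applying (F2) to $e^{iA|v|s}\hat P(sv)$ and $e^{iA|v|s}\hat Q(sv)$, we see that their ratio is a constant times $e^{i\kappa(v)s}$, with $\kappa(v)$ real.

Now consider a logarithm of $\Phi(t)/\prod_kg_k(\langle a_k,t\rangle)$, which is holomorphic near $0\in\mathbb C^d$. Its homogeneous Taylor terms of degree two or more vanish on $\mathcal V$, so they vanish identically. Its linear term is purely imaginary on $\mathcal V$, so it equals $i\langle c,t\rangle$ with $c\in\mathbb R^d$. By analytic continuation, for some $\gamma\ne0$,

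$$\hat P(t)\prod_kh'_k(\langle a_k,t\rangle)=\gamma\,e^{i\langle c,t\rangle}\,\hat Q(t)\prod_kh_k(\langle a_k,t\rangle),\qquad t\in\mathbb R^d+i(0,\infty)^d.\tag{2.7}$$

*Step 4: back to measures.* By (F3), $h_k(s)/(s+i)=\int_0^\infty e^{isr}\alpha_k(r)\,dr$ for some $\alpha_k\in L^2$. The point $0$ lies in the support of $\alpha_k$. Otherwise this function would have $\kappa>0$ in (F2), whereas it is a constant times a Blaschke product times an outer function. Define $\alpha'_k$ from $h'_k$ in the same way.

Let $\lambda_k$ be the image of $e^{-r\langle a_k,\mathbf 1\rangle}\alpha_k(r)\,dr$ under $r\mapsto ra_k$, and define $\lambda'_k$ likewise. These are finite measures. Put $\tilde P=e^{-\langle\mathbf 1,z\rangle}P$ and $\tilde Q=e^{-\langle\mathbf 1,z\rangle}Q$. Divide (2.7) by $\prod_k(\langle a_k,t\rangle+i)$ and restrict it to $\operatorname{Im}t=\mathbf 1$. Uniqueness of Fourier transforms gives

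$$\tilde P*\lambda'_1*\dots*\lambda'_K=\gamma\,e^{-\langle c,\mathbf 1\rangle}\,\delta_c*\tilde Q*\lambda_1*\dots*\lambda_K .$$

Lemma 2.1, applied $K$ times on each side, yields $\Psi(P)=\Psi(Q)+c$. ■

The sign condition on the loadings is exactly what is needed. Moreover, symmetry of the noise does not remove the translation.

**Theorem 2.2** *Let $P$ be compactly supported and let $U_a$ be uniform on the segment from $-a$ to $a$. For any $N$, the pairs $(P,\,U_a*N)$ and $(P*U_a,\,N)$ give the same law of $Z$. If $a\in\mathbb R^d_+$, then $\Psi(P*U_a)=\Psi(P)-a$. If $a$ has coordinates of both signs, then $\Psi_0(P*U_a)\ne\Psi_0(P)$.*

**Proof:** The first two statements are immediate. For $u\in\mathbb R^d_+$, passing from $\Psi(P)$ to $\Psi(P*U_a)$ lowers the minimum of $\langle u,z\rangle$ by $|\langle u,a\rangle|$. If $a$ has coordinates of both signs, this is not a linear function of $u\in\mathbb R^d_+$, so no translation can produce it. ■

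The translation is removed by two axioms of production theory, stated for variables in levels: inaction is possible, and no output is obtained without input.

**Corollary 2.1** *In Theorem 2.1, suppose that both production sets lie in $\{x\ge0\}$, and that each contains $(0,-y)$ if and only if $y\le0$. Then $\Psi(P)=\Psi(Q)$.*

**Proof:** We have $\Psi(P)=\Psi(Q)+c$. Every input has infimum $0$ on both sets, so the input components of $c$ vanish. Comparing the sections at $x=0$ shows that the output components vanish too. ■

This normalization requires that some units operate arbitrarily close to zero. Where that is implausible, the shape is the natural object to estimate.

## 3 Nonparametric Estimation

Uniform guarantees require some probability near the frontier. For an integer $L\ge1$, let $\mathcal P_L$ be the class of laws such that

$$P(Z^*\le z+u\mathbf 1)\ge(u/L)^L\qquad\text{for all }z\in\operatorname{supp}P,\quad 0<u\le L.\tag{3.1}$$

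These classes increase with $L$. Taking $u=L$ shows that the support has diameter at most $L$ in the maximum norm. A compactly supported law belongs to some $\mathcal P_L$ if small balls centred on its support have probability at least a fixed power of their radius. An example is a density bounded away from zero on a bounded Lipschitz domain.

We measure errors by the Hausdorff distance $d_H$ in the maximum norm. For free disposal sets, this is the uniform distance between the directional efficiency scores $\sup\{u:z-u\mathbf 1\in\Psi\}$.

Fix $\beta\in(0,1/2)$. A sample of size $n$ is drawn from $P*N$, and then up to $n^{1-\beta}$ of its points are replaced by arbitrary values, which may depend on the sample. Let $R_n$ be the resulting empirical law. Let $\omega$ be the equal mixture of $\delta_0$ and the standard Cauchy law, and put

$$\|\sigma\|^2=\int|\hat\sigma|^2\,d\omega^{\otimes d}.$$

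**Definition 3.1** *Let $\hat L$ be the smallest $L$ for which some pair $(Q,M)\in\mathcal P_L\times\mathcal N_L$ satisfies*

$$\|R_n-Q*M\|<4n^{-\beta}.\tag{3.2}$$

*The estimator is $\hat\Psi_n=\Psi_0(Q)$, for such a pair in $\mathcal P_{\hat L}\times\mathcal N_{\hat L}$. The estimator $\hat\Psi_n^{\rm ind}$ is defined in the same way, with $\mathcal N_{\rm ind}$ in place of $\mathcal N_L$.*

The pair $(R_n,\delta_0)$ qualifies for large $L$, so $\hat L$ is finite. The left side of (3.2) is weakly continuous in $(Q,M)$. A measurable choice is therefore obtained by taking the first qualifying pair in a fixed countable dense subset. The resistance to outliers is the usual one of minimum distance methods (Donoho and Liu, 1988).

The empirical law of the uncorrupted sample has mean squared distance at most $1/n$ from $P*N$. So it lies within $n^{-\beta}$ of $P*N$ on an event $E_n$ of probability at least $1-n^{2\beta-1}$. The outliers add at most $2n^{-\beta}$. Hence, on $E_n$, if the true pair belongs to the class of index $L$, so does the selected pair, and

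$$\|P*N-Q*M\|\le7n^{-\beta}.\tag{3.3}$$

The noise classes are invariant under translation, so in the proofs we assume $b(P)=b(Q)=0$. Both supports then lie in $[0,L]^d$.

**Theorem 3.1** *If $P\in\bigcup_L\mathcal P_L$ and $N\in\mathcal N$, then $d_H(\hat\Psi_n,\Psi_0(P))\to0$ in probability.*

**Proof:** Fix $L$ with $(P,N)\in\mathcal P_L\times\mathcal N_L$. Take any sequence $(Q_n,M_n)$ in this class with $b(Q_n)=0$ and $\|Q_n*M_n-P*N\|\to0$. By (3.3), it suffices to find a subsequence along which $\Psi(Q_n)\to\Psi(P)$.

Along a subsequence, the characteristic functions converge almost everywhere, so $Q_n*M_n\to P*N$ weakly. Hence $(M_n)$ is tight. We may assume that $Q_n\to Q$ and $M_n\to M$ weakly, and that $\operatorname{supp}Q_n$ converges to a compact set $S$ in $d_H$.

The convolution factors of a tight sequence are tight after suitable shifts (Parthasarathy, 1967, Theorem III.2.2). Normalize the loadings to unit length and move these shifts into the Gaussian term. All the terms in (2.1) then converge in law along a subsequence, so $M\in\mathcal N_L$. Since $Q*M=P*N$, Theorem 2.1 gives $\Psi_0(Q)=\Psi(P)$.

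Clearly $\operatorname{supp}Q\subset S$. For $z\in S$ and $0<u\le L$, (3.1) and the portmanteau theorem give $Q\{w\le z+u\mathbf 1\}\ge(u/2L)^L$. So $z\in\Psi(Q)$. Thus $\Psi(Q)=S+\mathbb R^d_+$ and $b(Q)=0$, which gives $\Psi(Q_n)\to\Psi(Q)=\Psi(P)$. ■

For errors independent across variables we can give the rates. Put

$$r_n=\frac{(\log\log n)^2}{\log n},\qquad n\ge16 .$$

Every law $N$ satisfies, for some $\tau\in(0,1]$,

$$|\hat N(t)|\ge1/2\qquad\text{on }[-\tau,\tau]^d.\tag{3.4}$$

**Theorem 3.2** *Let $P\in\mathcal P_L$ and let $N\in\mathcal N_{\rm ind}$ satisfy (3.4). With probability at least $1-n^{2\beta-1}$, whatever the outliers, the error $\delta=d_H(\hat\Psi_n^{\rm ind},\Psi_0(P))$ satisfies:*

*(i) $\delta\le Cr_n$;*

*(ii) $\delta\le Cr_n^2$, if all variables but one are observed without error;*

*(iii) $\delta\le Cn^{-\beta/(L(d+1)+d+\gamma)}$, if $|\hat N(t)|\ge c_0(1+|t|)^{-\gamma}$ on $\mathbb R^d$ for some $c_0>0$ and some integer $\gamma\ge0$.*

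*The constant $C$ depends only on $d,L,\tau,\beta$, and in (iii) also on $c_0,\gamma$.*

The estimator uses neither $L$ nor $\tau$, and it is the same in the three cases. The proof rests on the following lemma.

**Lemma 3.1** *Fix $\beta'>0$, $C_0\ge1$ and $\tau\in(0,1]$. Put $m=\lfloor\beta'\log n/(5\log\log n)\rfloor$ and $h=\tau/(2m)$. Let $\mu,\nu$ be positive measures on $\mathbb R^D$ of mass at most one, with $|\hat\mu-\hat\nu|\le C_0n^{-\beta'}$ on $[-\tau,\tau]^D$. Let $S(w)=\sum_lc_le^{i\langle t_l,w\rangle}$ be a real trigonometric polynomial with $t_l\in[-h,h]^D$ and $\sum_l|c_l|\le C_0m^2$. Suppose that $\rho\le S\le C_0$ on $\operatorname{supp}\nu$, where $0<\rho\le C_0$. Then, for $n\ge n_0(\beta',C_0)$,*

$$\mu\{S\le0\}\le8\exp\big(-2m\sqrt{\rho/C_0}\big).$$

**Proof:** Let $T_m$ be the Chebyshev polynomial and put $g=T_m(1-2(S-\rho)/C_0)^2\ge0$. On $\operatorname{supp}\nu$ we have $g\le1$. For $0\le x\le1$,

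$$T_m(1+2x)\ge\tfrac12(1+2\sqrt x)^m\ge\tfrac12e^{m\sqrt x},$$

so $g\ge\frac14\exp(2m\sqrt{\rho/C_0})$ on $\{S\le0\}$.

The frequencies of $g$ lie in $[-\tau,\tau]^D$. The absolute values of the coefficients of $T_m$ sum to at most $3^m$. For large $n$, those of $g$ therefore sum to at most $(15m^2)^{2m}\le(\log n)^{4m}\le n^{4\beta'/5}$. Hence $\int g\,d\mu\le1+C_0n^{-\beta'/5}\le2$. ■

**Proof of Theorem 3.2:** We work on $E_n$. Since $\delta\le L$, we may assume that $n$ is large, and also that $\delta>0$. For a law $R$, let $R^\perp$ be the product of its marginals. Put

$$\mu=P*Q^\perp,\qquad\nu=Q*P^\perp,\qquad\sigma=\mu-\nu.$$

These measures are carried by $[0,2L]^d$. With $R=P*N$ and $R'=Q*M$, we have $R^\perp=P^\perp*N$ and $R'^\perp=Q^\perp*M$. Therefore

$$N*\sigma=(R-R')*Q^\perp+Q*(R'^\perp-R^\perp).$$

Because $\omega$ has an atom at zero, $\|R^\perp-R'^\perp\|\le d\,2^{(d-1)/2}\|R-R'\|$. So (3.3) gives

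$$\int_{\mathbb R^d}|\hat N(t)|^2\,|\hat\sigma(t)|^2\prod_j(1+t_j^2)^{-1}\,dt\le Cn^{-2\beta}.\tag{3.5}$$

From here on $P$ and $Q$ play symmetric roles, so we may assume that some $z\in\operatorname{supp}P$ is at distance $\delta$ from $\Psi(Q)$. Since $\operatorname{supp}\nu\subset\Psi(Q)$,

$$\text{every }w\in\operatorname{supp}\nu\text{ has }w_j\ge z_j+\delta\text{ for some }j.\tag{3.6}$$

By (3.1), each marginal of $Q$ gives mass at least $(\delta/4L)^L$ to $[0,\delta/4]$. Using (3.1) for $P$ as well, the box $W=\{0\le w\le z+\frac\delta2\mathbf 1\}$ satisfies

$$\mu(W)\ge(\delta/4L)^{L(d+1)}.\tag{3.7}$$

Put $\beta'=2\beta/(d+2)$ and take $m,h$ as in Lemma 3.1. Then $(\log m)/m\le Cr_n$, and $2Lh\le1$ for large $n$.

*(i)* The function $\hat\sigma$ is bounded and Lipschitz, with constants depending only on $d$ and $L$. So if $|\hat\sigma|$ takes the value $\eta$ somewhere in $[-\tau,\tau]^d$, its squared integral over this cube is at least $c\eta^{d+2}$. By (3.4) and (3.5), $|\hat\sigma|\le Cn^{-\beta'}$ on the cube.

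Cut $W$ into at most $C\delta^{-d}$ cells of Euclidean diameter at most $\delta/8$. One cell $\Gamma$ has $\mu(\Gamma)\ge c\,\delta^{L(d+1)+d}$. Take $w^0\in\Gamma$ and put

$$S(w)=\frac4{h^2}\sum_j\sin^2\frac{h(w_j-w_j^0)}2-\frac{\delta^2}{64}.$$

On $[0,2L]^d$, the first term lies between $|w-w^0|^2/2$ and $|w-w^0|^2$. Hence $S\le0$ on $\Gamma$. By (3.6), $|w-w^0|\ge\delta/2$ on $\operatorname{supp}\nu$, so $\delta^2/10\le S\le4dL^2$ there. Lemma 3.1 gives

$$\delta^{L(d+1)+d}\le Ce^{-cm\delta},$$

and so $\delta\le C(\log m)/m$.

*(ii)* Choose smooth functions $\chi_j:\mathbb R\to[0,1]$ that equal $1$ on $[0,z_j+\delta/2]$, vanish outside $[-\delta/4,\,z_j+3\delta/4]$, and have $l$th derivatives of order $\delta^{-l}$. Any tensor product $\chi$ of some of them satisfies

$$\int|\hat\chi(t)|^2(1+|t|)^{2l}dt\le C_l\,\delta^{-2l}.\tag{3.8}$$

Let the noisy coordinate be the first, and put $\chi=\bigotimes_{j\ge2}\chi_j$. Let $\mu_1,\nu_1$ be the first marginals of $\chi\mu$ and $\chi\nu$. Then

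$$(\hat\mu_1-\hat\nu_1)(s)=(2\pi)^{1-d}\int\hat\chi(-t')\,\hat\sigma(s,t')\,dt'.$$

Here $\hat N(s,t')$ does not depend on $t'$. So (3.4), (3.5), (3.8) and the Cauchy–Schwarz inequality give

$$\int_{-\tau}^\tau|\hat\mu_1-\hat\nu_1|^2\le C\delta^{-2d}n^{-2\beta}.$$

We may assume $\delta>r_n^2$. The Lipschitz argument of (i), now in dimension one, then gives $|\hat\mu_1-\hat\nu_1|\le Cn^{-\beta/2}\le Cn^{-\beta'}$ on $[-\tau,\tau]$.

By (3.6), $\nu_1$ is carried by $[z_1+\delta,2L]$. The function $S(w_1)=h^{-1}\sin(h(w_1-z_1-\delta/2))$ lies in $[\delta/4,2L]$ on this interval, and it is nonpositive on $[0,z_1+\delta/2]$. Lemma 3.1 and (3.7) give $\delta^{L(d+1)}\le Ce^{-cm\sqrt\delta}$. Hence $\delta\le C((\log m)/m)^2$.

*(iii)* Take $\chi=\bigotimes_{j\ge1}\chi_j$. It equals $1$ on $W$ and vanishes on $\operatorname{supp}\nu$. By Fourier inversion, (3.5), (3.7) and (3.8),

$$c\,\delta^{L(d+1)}\le\int\chi\,d\sigma\le Cn^{-\beta}\delta^{-d-\gamma}.\qquad■$$

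The rates in (i) and (ii) are slow, but ignorance of the noise is not the cause.

**Theorem 3.3** *Let $L\ge2$ and $\varsigma>0$. Suppose that there are no outliers and that the noise is known to be centred Gaussian with covariance $\varsigma^2I$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_{P\in\mathcal P_L}\operatorname{Prob}\big(d_H(\tilde\Psi,\Psi_0(P))\ge c\,r_n\big)\ge\tfrac12,$$

*where the infimum is over all estimators. If one known variable has centred Gaussian noise of variance $\varsigma^2$ and the others have none, the same holds with $r_n^2$ in place of $r_n$.*

The proof is in Appendix B. We do not claim that the exponent in Theorem 3.2(iii) is optimal.

## 4 Illustrations

**Example 4.1 (The order-$m$ frontier under noise).** Let $p=q=1$, let $Y$ be exact, and let the true input $X^*$ take values in $[0,1]$. Suppose that $X=X^*-E$, with $E$ an independent standard exponential variable. Put $\ell(y)=-\log\mathrm E(e^{-X^*}\mid Y\ge y)$.

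Given $Y\ge y$, the law of $X$ agrees on $(-\infty,0]$ with that of $\ell(y)-E$. Both laws are carried by $(-\infty,1]$ and give mass at most $1-1/e$ to $(0,1]$. So the expected minimum of $m$ draws is

$$\varphi_m(y)=\ell(y)-\sum_{j=1}^m\frac1j+O\big((1-1/e)^m\big).$$

Take $Y$ uniform on $[0,1]$ and $X^*$ conditionally uniform on $[0,(1+Y)/2]$. The true frontier is flat, but $\ell$ is strictly increasing. For large $m$, the order-$m$ frontier thus attributes to the technology a rise in cost that is entirely due to inefficiency. By Theorem 3.2(iii), $\hat\Psi_n^{\rm ind}$ recovers the flat shape at a polynomial rate.

**Example 4.2 (The composed error model).** Let $X=\varphi(Y)+U+V$, with $Y$ bounded and exact, and $\varphi$ continuous and nondecreasing. Let $U\ge0$ be bounded, with $0$ in its conditional support given $Y$. Apart from this, its conditional law may depend on $Y$ in any way. Let $V$ be independent of $(Y,U)$ and of arbitrary law.

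The output components of $b(P)$ are observed, so Theorem 2.1 identifies $\varphi$ on the support of $Y$ up to an additive constant. If $V$ is integrable, $\mathrm E(U\mid Y)$ is also identified up to a constant. Variation in the frontier is therefore separated from variation in mean inefficiency in a single cross section, with no exclusion restriction.

**Example 4.3 (Compactness in Theorem 2.1).** Let $B$ be uniform on $(0,1)$, and let $T$ be an independent gamma variable with shape parameter $2$. Then $TB$ and $T(1-B)$ are independent, the property studied by Lukacs (1955). Put $Z^*=(-\log B,-\log(1-B))$. Its support is bounded below, and its production set $\{e^{-z_1}+e^{-z_2}\le1\}$ has a curved frontier.

Adding the common shock $-(\log T)\mathbf 1$ gives a vector with independent coordinates. The same data therefore arise from $Q=\delta_0$, whose production set is an orthant, with noise in $\mathcal N_{\rm ind}$.

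## 5 Extensions

### 5.1 Environmental variables

Suppose that the law $P_e$ of $Z^*$ depends on an observed variable $e$, such as a region or a date, while the law of the noise does not. Then the unknown translation is the same for all $e$. The positions of the conditional frontiers relative to one another are identified without any normalization.

**Theorem 5.1** *Let $N,N'\in\mathcal N$. For each $e$ in some set, let $P_e,Q_e$ be compactly supported laws with $P_e*N=Q_e*N'$. Then there is a single $c\in\mathbb R^d$ such that $\Psi(P_e)=\Psi(Q_e)+c$ for all $e$.*

**Proof:** By Theorem 2.1, the translation at $e$ is $b(P_e)-b(Q_e)$. Near the origin, $\hat P_e/\hat Q_e=\hat N'/\hat N$ does not depend on $e$. By analyticity, $P_e*Q_{e'}=P_{e'}*Q_e$. Since $b$ is additive under convolution, $b(P_e)-b(Q_e)=b(P_{e'})-b(Q_{e'})$. ■

### 5.2 Unbounded technologies

When the errors are independent across variables, compactness can be replaced by the usual axiom that finite inputs yield finite outputs.

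**Assumption 5.1** *On the support, the inputs are bounded below. For every $x_0$, the outputs are bounded above on the part of the support where $x\le x_0$.*

Under this assumption $\Psi(P)$ is closed. No moments are required.

**Theorem 5.2** *Let $P,Q$ satisfy Assumption 5.1 and let $N,N'\in\mathcal N_{\rm ind}$. If $P*N=Q*N'$, then $\Psi(P)$ is a translate of $\Psi(Q)$. Under the additional conditions of Corollary 2.1, the two sets are equal.*

**Proof:** We use the following principle twice. A finite complex measure with support bounded below is zero if its Fourier transform vanishes near the origin. This follows from (F1), applied to one coordinate at a time.

Taking marginals gives $P^\perp*N=Q^\perp*N'$, so $\hat P\hat Q^\perp=\hat Q\hat P^\perp$ near $0$. Split $P^\perp=P_X\otimes P_Y$ and $Q^\perp=Q_X\otimes Q_Y$ into their input and output parts. Put $\mu=P*(Q_X\otimes\delta_0)$ and $\nu=Q*(P_X\otimes\delta_0)$. Then, near the origin of $\mathbb R^p\times\mathbb R^q$,

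$$\hat\mu(s,t)\,\hat Q_Y(t)=\hat\nu(s,t)\,\hat P_Y(t).$$

For fixed small $t$, both sides are Fourier transforms in $s$ of measures with supports bounded below, so these measures coincide. Put $\mu_x=\mu(\{x'\le x\}\times\cdot\,)$ and define $\nu_x$ likewise. We obtain, for all $x$ and all small $t$,

$$\hat\mu_x(t)\,\hat Q_Y(t)=\hat\nu_x(t)\,\hat P_Y(t).\tag{5.1}$$

The measures $\mu_x$ and $\nu_x$ have the same mass, and by Assumption 5.1 their supports are bounded below. Fix one $x$ at which this mass is positive, and let $\mu_\circ,\nu_\circ$ be the normalized measures. Restricting (5.1) to the coordinate axes gives $\hat P_Y/\hat Q_Y=\hat\mu_\circ^\perp/\hat\nu_\circ^\perp$ near $0$. By (5.1) and the principle, $\mu_x*\nu_\circ^\perp=\nu_x*\mu_\circ^\perp$ for every $x$. That is,

$$P*M=Q*M',\qquad M=Q_X\otimes\nu_\circ^\perp,\quad M'=P_X\otimes\mu_\circ^\perp .$$

Now $M$ is a product law with support bounded below, so $b(M)$ is the least element of its support. Since $\Psi(P)$ is closed, $\Psi(P*M)=\Psi(P)+b(M)$. In the same way $\Psi(Q*M')=\Psi(Q)+b(M')$, which proves the first claim. The proof of Corollary 2.1 gives the second. ■

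## 6 Conclusions

For compactly supported activity and additive noise of the form (2.1), free disposability identifies the production set up to a translation, with no model for inefficiency and no knowledge of the laws of the shocks. Under the mass condition (3.1), the shape can be estimated consistently in the presence of both noise and outliers. When the errors are independent across variables, the minimax rate is the same as under known Gaussian noise.

Three limitations remain. The noise must be independent of the true activity. With common shocks we have proved consistency but no rate. Finally, the estimator is defined by a nonconvex search, for which we have not given an efficient algorithm.

## Appendix

### A A Lemma on Sums of Even Ridge Functions

**Lemma A.1** *Let $a_1,\dots,a_K$, $K\ge2$, be pairwise nonproportional unit vectors. Let $u_1,\dots,u_K$ be even, locally integrable real functions, and put $U(t)=\sum_ku_k(\langle a_k,t\rangle)$. If $\int|U(t)|(1+|t|)^{-d-1}dt<\infty$, then for each $k$ there is an even real polynomial $\pi_k$, with $\pi_k(0)=0$, such that $u_k-\pi_k$ is Poisson integrable.*

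**Proof:** Fix $k$ and let $R=2^j$, $j\ge0$. Integrate the absolute value of (2.3) over the cylinder on which the components of $t$ along and orthogonal to $a_k$ both have norm at most $R$. For a constant $C_1$ independent of $j$, this gives

$$\sup_{|h|\le2R}\int_{-R}^R|\Delta_h^Ju_k|\le CR^2\epsilon_j,\qquad\epsilon_j=R^{-d-1}\int_{|t|\le C_1R}|U|.$$

The hypothesis implies $\sum_j\epsilon_j<\infty$.

Whitney's theorem (DeVore and Lorentz, 1993, Chapter 6) states that, on an interval $I$, the $L^1$ distance from $u$ to the polynomials of degree less than $J$ is at most

$$C_J\sup_h\int_{\{s:\ s,\,s+Jh\in I\}}|\Delta_h^Ju(s)|\,ds.$$

So there are polynomials $p_j(s)=\sum_{i<J}c_{j,i}s^i$ with

$$\int_{-2^j}^{2^j}|u_k-p_j|\le C4^j\epsilon_j.\tag{A.1}$$

Since $u_k$ is even, we may replace $p_j$ by its even part. In particular, $p_j$ has no linear term.

Put $\epsilon'_j=\epsilon_j+\epsilon_{j+1}$. Compare $p_j$ and $p_{j+1}$ on $[-2^j,2^j]$, and use the equivalence of norms on polynomials of degree less than $J$. This gives

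$$|c_{j+1,i}-c_{j,i}|\le C\,2^{j(1-i)}\epsilon'_j.$$

For $i\ge2$, the sequence $c_{j,i}$ therefore has a limit $c_i$, and

$$2^{j(i-1)}|c_{j,i}-c_i|\le C\sum_{l\ge j}2^{-(l-j)}\epsilon'_l .$$

For $i=0$ we have

$$2^{-j}|c_{j,0}|\le2^{-j}|c_{0,0}|+C\sum_{l<j}2^{-(j-l)}\epsilon'_l .$$

Both right-hand sides are summable in $j$. With $\pi_k(s)=\sum_{i\ge2}c_is^i$, these bounds and (A.1) give

$$\sum_j4^{-j}\int_{-2^j}^{2^j}|u_k-\pi_k|<\infty,$$

which is Poisson integrability. ■

### B Proof of Theorem 3.3

We use two hypotheses with matching moments, a standard device under Gaussian noise (see Cai and Low, 2011). Since $\mathcal P_2\subset\mathcal P_L$, it suffices to work in $\mathcal P_2$, where the right side of (3.1) is $u^2/4$. Only two coordinates are used, and the others are set to zero. Let $m=\lceil4\log n/\log\log n\rceil$, with $n$ large.

Take an infinite compact set $I\subset[-1,1]$, a point $s_0\in[-1,1]\setminus I$ and a law $B$ on $I$. Put

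$$\Lambda=\sup\{|g(s_0)|:\ g\text{ a polynomial of degree}\le m,\ |g|\le1\text{ on }I\}\ge1.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on $I$, of total variation $\Lambda$, with $\int g\,d\lambda=g(s_0)$ for all $g$ of degree at most $m$. Then

$$G_0=\frac B2+\frac{\delta_{s_0}+\lambda^-}{\Lambda+1},\qquad G_1=\frac B2+\frac{\lambda^+}{\Lambda+1}$$

are probability laws with the same first $m$ moments, and $G_0\{s_0\}\ge1/(2\Lambda)$.

Convolve both with a centred normal law of fixed variance $v>0$. Expanding in Hermite polynomials and using the Cauchy–Schwarz inequality, the $L^1$ distance between the two densities is at most

$$2\Big(\sum_{j>m}\frac{v^{-j}}{j!}\Big)^{1/2}=n^{-2+o(1)}.\tag{B.1}$$

*Noise in all variables.* Let $\delta=(\log m)/(8m)$, $I=\{\delta\le|s|\le1/4\}$ and $s_0=0$, and let $B$ be uniform on $I$. The even part of $g$ is a polynomial of degree at most $m/2$ in $s^2\in[\delta^2,1/16]$. The extremal property of Chebyshev polynomials gives

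$$\Lambda\le\Big(\frac{1+4\delta}{1-4\delta}\Big)^{m/2}\le e^{8m\delta}=m.$$

Let $P_i$ be the image of $G_i$ under $s\mapsto(s,-s)$. Condition (3.1) asks that $G_i[s-u,s+u]\ge u^2/4$ at each support point $s$. For $u\ge1/2$ this probability is one. For $u<1/2$ it is at least:

- $u/4$, if $s\in I$;
- $u/8$, if $s=0$ and $u\ge2\delta$;
- $1/(2m)\ge\delta^2$, if $s=0$ and $u<2\delta$.

So $P_0,P_1\in\mathcal P_2$. They have the same vector $b$. The origin belongs to $\Psi(P_0)$ and is at distance $\delta$ from $\Psi(P_1)$. Hence the shapes are at distance at least $\delta\asymp r_n$. The component of the noise orthogonal to the line carries no information, so (B.1) applies with $v=\varsigma^2/2$.

*Noise in one variable.* Let the noisy coordinate be the first. Take $\delta=(\log m)^2/(8m^2)$, $I=[0,1/2]$, $s_0=-\delta$ and $B=\delta_0$. Then

$$\Lambda\le T_m(1+4\delta)\le e^{m\sqrt{8\delta}}=m.$$

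Put $P_i=\frac12\,G_i\otimes\delta_{1/2}+\frac12\,\delta_{(1/2,0)}$. The probability in (3.1) is one for $u\ge1$. For $u<1$ it is at least $1/4$, except at the point $(-\delta,1/2)$ when $u<\delta$, where it is at least $1/(4m)\ge\delta^2/4$. So $P_0,P_1\in\mathcal P_2$.

The shape of $P_1$ is generated by $(0,1/2)$ and $(1/2,0)$. That of $P_0$ is generated by $(0,1/2)$ and $(1/2+\delta,0)$. Their distance is $\delta\asymp r_n^2$, and (B.1) applies with $v=\varsigma^2$.

In both cases, the laws of the two samples are at total variation distance at most $n^{-1+o(1)}$. No set is at distance less than $\delta/2$ from both shapes. So every estimator errs by at least $\delta/2$, with probability at least $1/2-o(1)$, under one of the two hypotheses. ■
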